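# The Exact Cost of Orthogonalization in Federated Compositional Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCoMuon, introduced by Yan and Huang, applies Muon to federated compositional problems over $m\times n$ matrices. For $n\le m$ and $K$ clients, their bound on the Frobenius norm of the gradient gives at best $O(n^2\epsilon^{-4})$ samples per client, for every $K$, and $O(n^{3/2}\epsilon^{-3})$ communication rounds. We determine how far both guarantees can be improved when $\epsilon\le c/n$. With a different tuning, the unmodified algorithm needs only $O((n+n^2/K)\epsilon^{-4})$ samples and $O(n\epsilon^{-3})$ rounds. For $K\ge3$ and large $m$, we prove matching lower bounds for every choice of its four parameters. Thus FedCoMuon has linear speedup until the number of clients reaches the matrix width, and no speedup afterwards. The constructions also show that ordinary Muon needs $\Omega(n^2\epsilon^{-4})$ steps on a class that normalized SGD solves in $O(\epsilon^{-4})$.

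## 1 Introduction

In federated compositional optimization, each client composes an outer function with an expectation over its own data. Robust federated learning and meta learning have this form. Yan and Huang [1] treat such problems with Muon [2], which moves a matrix parameter along the polar factor of its momentum. Their method, FedCoMuon, tracks each inner value by a moving average and periodically averages models and momenta.

Their Theorem 1 depends on the width $n$, because it multiplies every error in the momentum by $\sqrt n$. It also shows no speedup in $K$, because the noise of a client's tracker passes through a nonlinear function before it is averaged.

An oracle lower bound cannot explain the width factors. The assumptions are Euclidean, so flattening the matrix into one column removes $n$ from the guarantee. We therefore ask:

*Which of these factors does orthogonalization really cost, and can more clients pay for them?*

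The following table gives the answer.

| | Samples per client | Rounds |
|---|---|---|
| Theorem 1 of [1], optimally tuned | $O(n^2\epsilon^{-4})$ | $O(n^{3/2}\epsilon^{-3})$ |
| Same algorithm, Theorem 1 below | $O((n+n^2/K)\epsilon^{-4})$ | $O(n\epsilon^{-3})$ |
| Every tuning, Theorem 2 below | $\Omega((n+n^2/K)\epsilon^{-4})$ | $\Omega(n\epsilon^{-3})$ |

The contributions are as follows.

- We prove lower bounds for every step size, tracking rate, momentum rate and synchronization period. In the main examples, a wide block of the matrix climbs a shallow slope and cancels the progress made by a single entry.
- We improve the upper bounds by a factor $\min\{K,n\}$ in samples and $\sqrt n$ in rounds. One tuning attains both improvements.
- We prove that ordinary Muon with momentum, however it is tuned, can be slower than normalized SGD by a factor of order $n^2$.

## 2 Related Work

### 2.1 Federated Learning

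Zhang and Gao [3] analyze the single-level version of FedCoMuon. Their bound also gives $O(n^{3/2}\epsilon^{-3})$ rounds. Takezawa et al. [4] show that local Muon can fail when momenta are not averaged, and they repair it with control variates. Our lower bounds do not apply to such modified methods. The paper [5] gives an example without linear speedup for a decentralized Muon method.

### 2.2 Compositional Optimization

Moving-average tracking goes back to Wang, Fang and Liu [6]. Hu et al. [7] study the objective obtained by inserting a sample mean into the outer function. We use a weighted version of that objective as a potential. To average tracking errors across clients, we use the comparison argument behind vector contraction inequalities [8].

### 2.3 Muon-Based Optimization

Upper bounds for Muon with width factors appear in [9, 10]. The closest lower bounds [11, 12, 13] measure stationarity in the nuclear norm. A gradient can have nuclear norm $\epsilon$ and Frobenius norm $\epsilon/\sqrt n$, so these bounds do not settle the Frobenius criterion of [1].

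We borrow three further ideas. Skewed noise can send sign methods uphill [14]. Noise in a new coordinate at each step makes a stochastic trajectory deterministic up to signs [15]. The nuclear norm of the momentum can serve as a kinetic energy [16, 17].

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. If $M=U\Sigma V^\top$ is a compact SVD, then $\operatorname{polar}(M)=UV^\top$, with $\operatorname{polar}(0)=0$. A bar denotes the mean over clients. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Preliminaries

Let $n\le m$. The problem is

$$\min_{W\in\mathbb R^{m\times n}}F(W)=\frac1K\sum_{k=1}^KF^k(W),\qquad F^k=f^k\circ g^k,$$

where $g^k(W)=\mathbb E\,g^k(W;\xi)\in\mathbb R^d$ and $f^k(y)=\mathbb E f^k(y;\zeta)$. The inner dimension $d$ is unrestricted. Jacobians are viewed as linear maps from $\mathbb R^{m\times n}$ to $\mathbb R^d$. We use Assumptions 1–5 of [1] with unit constants.

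**Assumption 1.** $F(W_0)-\inf F\le1$.

**Assumption 2.** All samples are independent. The quantities $g^k(W;\xi)$, $\nabla g^k(W;\xi)$ and $\nabla f^k(y;\zeta)$ are unbiased and have variance at most $1$.

**Assumption 3.** $\mathbb E\|\nabla g^k(W;\xi)\|^2\le1$ and $\mathbb E\|\nabla f^k(y;\zeta)\|^2\le1$.

**Assumption 4.** The population derivatives $\nabla g^k$ and $\nabla f^k$ are $1$-Lipschitz.

**Assumption 5.** $K^{-1}\sum_k\|\nabla F^k(W)-\nabla F(W)\|^2\le1$.

As the notation indicates, $\nabla g^k(\cdot;\xi)$ is the Jacobian of a continuously differentiable sampled map $g^k(\cdot;\xi)$. Our upper bound uses this relation, which the proof in [1] does not need. All our examples satisfy it.

**FedCoMuon** [1, Algorithm 1] has parameters $\eta>0$, $\alpha,\beta\in(0,1)$ and an integer $\tau\ge1$. Write

$$Z_t^k=\nabla g^k(V_t^k;\xi_t^k)^\top\nabla f^k(u_t^k;\zeta_t^k).$$

The method starts from $V_0^k=W_0^k=W_0$, $u_0^k=g^k(W_0;\xi_0^k)$ and $M_0^k=Z_0^k$. It then iterates

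$$\begin{aligned}
W_{t+1}^k=V_{t+1}^k&=W_t^k-\eta\operatorname{polar}(M_t^k),\\
u_{t+1}^k&=(1-\alpha)u_t^k+\alpha g^k(V_{t+1}^k;\xi_{t+1}^k),\\
M_{t+1}^k&=(1-\beta)M_t^k+\beta Z_{t+1}^k.
\end{aligned}$$

When $\tau$ divides $t+1$, the matrices $W_{t+1}^k$ and $M_{t+1}^k$ are then replaced by their client means. Thus $T$ steps use $\Theta(T)$ samples per client and $T/\tau$ rounds.

The unit constants lose no generality. Replacing $g$ by $g/A$ and $f(y)$ by $f(Ay)/A^3$ leaves the models unchanged and divides $F$ by $A^3$. For $A\ge1$, it reduces constants that are at most $A$ to constants that are at most $1$.

## 4 Hard Instances and Tuning

This section is an informal overview of the proofs.

### 4.1 Hard Instances

Suppose that one entry of $W$ descends a slope $\epsilon$. It lowers the objective by $\eta\epsilon$ per step. A block of rank about $n$ moves a distance about $\eta\sqrt n$ in the same step. If that block climbs a slope $\epsilon/\sqrt n$, it undoes the decrease while the gradient norm stays at least $\epsilon$.

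Tracker lag, heterogeneity and gradient noise can each sustain such a climb. Together with simpler examples, they give the following restrictions on a tuning that would beat our bounds.

| Obstruction | Restriction | Lemma |
|---|---|---|
| Short steps | $T\gtrsim1/(\eta\epsilon)$ | 5 |
| Tracker noise | $\alpha\lesssim\epsilon^2$ | 6 |
| Tracker lag | $\eta\lesssim\alpha\epsilon/n$ | 6 |
| Momentum lag | $T\gtrsim\sqrt n/(\beta\epsilon^2)$ | 7 |
| Heterogeneity | $\beta\tau\lesssim\epsilon/\sqrt n$ | 8 |
| Skewed gradient noise | $\beta\lesssim K\epsilon^2/n$ | 9 |
| Symmetric gradient noise | $\eta\lesssim K\epsilon^3/n^2$ | 10 |

### 4.2 Tuning

Two errors cannot sustain a climb, so they need not be multiplied by $\sqrt n$.

The first is the bias caused by tracker noise. Up to an error $\alpha$, it is the gradient of a function of size $\alpha$. The second is momentum lag, whose effect telescopes when we compare momenta a whole number of rounds apart.

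Both errors may therefore be as large as $\epsilon$. The resulting tuning satisfies all the restrictions in the table.

## 5 Convergence Analysis

Appendix A proves the upper bound, and Appendix B proves the lower bounds.

### 5.1 Upper Bound for FedCoMuon

**Theorem 1.** Suppose Assumptions 1–5 hold and $0<\epsilon\le c/n$. Put $N=\min\{K,n\}$ and

$$\alpha=\frac{N\epsilon^2}{n},\quad \beta=\frac{\alpha}{\sqrt n},\quad \eta=\frac{\alpha\epsilon}{n},\quad \tau=\Big\lceil\frac\epsilon\alpha\Big\rceil,\quad T=\Big\lceil\frac{n^2}{N\epsilon^4}\Big\rceil.$$

Then FedCoMuon satisfies $T^{-1}\sum_{t<T}\mathbb E\|\nabla F(\bar W_t)\|\le C\epsilon$.

**Remark 1 (Complexity).** Here $T=O((n+n^2/K)\epsilon^{-4})$ and $T/\tau=O(n\epsilon^{-3})$.

For comparison, the bound of [1] contains the terms $1/(\eta T)$, $\sqrt{n\alpha}$, $n\eta/\alpha$, $n\eta/\beta$ and $\sqrt n\beta\tau$. Making all of them $O(\epsilon)$ requires $T\gtrsim n^2\epsilon^{-4}$ and $T/\tau\gtrsim n^{3/2}\epsilon^{-3}$.

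### 5.2 Lower Bounds for FedCoMuon

**Theorem 2.** There is an absolute $c>0$ with the following property. Let $4\le n\le m$, $K\ge3$ and $0<\epsilon\le c/n$. Fix any $\eta,\alpha,\beta,\tau$, and let $T_0$ be one of the following numbers:

1. $c\,(n+n^{3/2}/K)\,\epsilon^{-4}$;
2. $c\,\tau n\,\epsilon^{-3}$;
3. $c\,(n+n^2/K)\,\epsilon^{-4}$, provided that $m\ge n^3\epsilon^{-4}$.

Then there is a problem satisfying Assumptions 1–5 on which, with probability at least $1/2$,

$$\|\nabla F(\bar W_t)\|>2\epsilon\qquad\text{for all }t\le T_0.\tag{1}$$

**Remark 2 (Tightness).** Statement (1) covers the last iterate, a random iterate and the best iterate. The round complexity is therefore $\Theta(n\epsilon^{-3})$ for every $m\ge n$. The sample complexity is $\Theta((n+n^2/K)\epsilon^{-4})$ for large $m$. When $K\ge n$, it is $\Theta(n\epsilon^{-4})$ for every $m\ge n$, including square matrices.

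### 5.3 Lower Bound for Ordinary Muon

When $K=1$ and the sampled outer functions are linear, the tracker has no effect. The algorithm is then Muon with an unbiased gradient oracle of bounded variance.

**Theorem 3.** Let $K=1$, $n\ge4$, $0<\epsilon\le c$ and $m\ge n^3\epsilon^{-4}$. For every $\eta$ and $\beta$, some such problem satisfies Assumptions 1–5 and gives (1) with $T_0=cn^2\epsilon^{-4}$, with probability at least $1/2$.

**Remark 3 (Separation).** Normalized SGD with momentum needs $O(\epsilon^{-4})$ steps on this class [18]. The separation concerns Euclidean assumptions and Euclidean stationarity. It is compatible with the advantages of Muon in spectral geometry [13].

## 6 Conclusion

We found the optimal dependence of FedCoMuon on accuracy, width and number of clients, among guarantees that hold uniformly in $m$. More clients remove one of the two factors of $n$ in the sample complexity, and no tuning removes the other.

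The results concern constant parameters and exact polar factors, as does the theory in [1]. For square matrices and $K<n$, a gap between $n^{3/2}/K$ and $n^2/K$ remains. We have not determined the width dependence of the variance-reduced method in [1], or of a fixed number of Newton–Schulz steps.

## Appendix A. Proof of the Upper Bound

Use the parameters of Theorem 1, and put $\gamma=\epsilon/\sqrt n$ and $\ell=\eta\sqrt n=\alpha\gamma$. Then

$$\gamma^2\le\alpha\le\epsilon^2\le\gamma,\qquad \alpha\le K\gamma^2,\qquad n\le\tau\le2\epsilon/\alpha,\qquad \beta\tau\le2\gamma,\qquad \ell/\beta=\epsilon.$$

Since a polar factor has norm at most $\sqrt n$,

$$\|\bar W_{t+1}-\bar W_t\|\le\ell,\qquad \|V_t^k-\bar W_t\|\le2\ell\tau\le C\gamma.\tag{2}$$

Each $F^k$ is $1$-Lipschitz and $2$-smooth.

Let $\mathcal F_t$ be generated by the samples up to time $t$. Both $V_t^k$ and $\bar W_t$ are $\mathcal F_{t-1}$-measurable. Put $B_t^k=\mathbb E[Z_t^k\mid\mathcal F_{t-1}]$. The variables $Z_t^k-B_t^k$ are orthogonal across times and clients, and their second moments are at most $1$.

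Let $H=\lceil\alpha^{-1}\log(2N)\rceil$ and $\nu^k(W;\xi)=g^k(W;\xi)-g^k(W)$. With independent samples $\xi_i$, define

$$\hat e^k(W)=\sum_{i<H}\alpha(1-\alpha)^i\nu^k(W;\xi_i).$$

The squared weights sum to at most $\alpha$. Assumption 2 therefore gives

$$\mathbb E\|\hat e^k(W)\|^2\le\alpha,\quad \mathbb E\|\nabla\hat e^k(W)\|^2\le\alpha,\quad \mathbb E\|\hat e^k(W)-\hat e^k(W')\|^2\le\alpha\|W-W'\|^2.\tag{3}$$

The third bound follows from the second by integrating along a segment. Finally, set

$$\begin{aligned}
\tilde F(W)&=\frac1K\sum_k\mathbb Ef^k\big(g^k(W)+\hat e^k(W)\big),\\
P(W)&=\frac1K\sum_k\nabla g^k(W)^\top\mathbb E\nabla f^k\big(g^k(W)+\hat e^k(W)\big).
\end{aligned}$$

**Lemma 1.** We have $|\tilde F-F|\le\alpha/2$, the field $P$ is $3$-Lipschitz, and

$$\tilde F(W')\le\tilde F(W)+\langle P(W),W'-W\rangle+\alpha\|W'-W\|+\tfrac32\|W'-W\|^2.$$

*Proof.* The first claim follows from the smoothness of $f^k$ and $\mathbb E\hat e^k=0$. The second follows from Assumptions 3–4 and (3).

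For the third, differentiate $f^k(g^k+\hat e^k)$ along the segment and apply Fubini's theorem. The expected gradient differs from the $k$-th term of $P$ by

$$\mathbb E\big[(\nabla\hat e^k)^\top\nabla f^k(g^k+\hat e^k)\big]=\mathbb E\big[(\nabla\hat e^k)^\top\big(\nabla f^k(g^k+\hat e^k)-\nabla f^k(g^k)\big)\big].$$

By Cauchy–Schwarz and (3), its norm is at most $\alpha$. ∎

**Lemma 2.** Let $J_k$ be linear maps of Frobenius norm at most $1$, and let $h_k:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz. Let $e_k$ be independent with $\mathbb E\|e_k\|^2\le\alpha$. Then

$$\mathbb E\sup_{\|w\|\le\rho}\Big\|\frac1K\sum_kJ_k^\top\big[h_k(J_kw+e_k)-\mathbb Eh_k(J_kw+e_k)\big]\Big\|\le\frac{C(\sqrt\alpha+\rho)}{\sqrt K}.$$

*Proof.* For $\|z\|\le1$, put $\phi_k(z,w)=\langle J_kz,h_k(J_kw+e_k)-h_k(J_kw)\rangle$. Gaussian symmetrization bounds the left side by $CK^{-1}\mathbb E\sup_{z,w}\sum_k\omega_k\phi_k(z,w)$, where the $\omega_k$ are independent standard normals. Moreover,

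$$|\phi_k(z,w)-\phi_k(z',w')|\le\|e_k\|\,\|J_k(z-z')\|+2\|J_k(w-w')\|.$$

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, one with uniformly larger mean-square increments has the larger expected supremum. Conditionally on the $e_k$, we apply it with the comparison process

$$\sqrt2\sum_k\big(\|e_k\|\langle G_k,J_kz\rangle+2\langle G_k',J_kw\rangle\big),$$

where $G_k,G_k'$ are independent standard Gaussian vectors. Since $\mathbb E\|J_k^\top G_k\|^2\le1$, its expected supremum is at most $\sqrt2\big((\sum_k\|e_k\|^2)^{1/2}+2\rho\sqrt K\big)$. Taking expectations completes the proof. ∎

**Lemma 3.** Let $t_1=H+\lceil\alpha^{-1}\log(1/\gamma)\rceil+1$. Then

$$\mathbb E\|B_t^k-\nabla F^k(\bar W_t)\|\le C\big(\sqrt\alpha+(1-\alpha)^t\big)\qquad(t\ge0),\tag{4}$$

$$\mathbb E\|\bar B_t-P(\bar W_t)\|\le C\gamma\qquad(t\ge t_1).\tag{5}$$

*Proof.* Let $e_t^k$ be the noise part of the tracker:

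$$e_0^k=\nu^k(W_0;\xi_0^k),\qquad e_t^k=(1-\alpha)e_{t-1}^k+\alpha\nu^k(V_t^k;\xi_t^k).$$

Then $\mathbb E\|e_t^k\|^2\le\alpha+(1-\alpha)^{2t}$ and $\mathbb E\|e_t^k-e_{t-1}^k\|^2\le C\alpha^2$.

The difference $u_t^k-e_t^k$ is a convex combination of past values $g^k(V_s^k)$, with mean age at most $1/\alpha$. By (2), it lies within $C\gamma$ of $g^k(\bar W_t)$.

In $B_t^k$, integrate out $\zeta_t^k$ and replace $u_t^k$ by the $\mathcal F_{t-1}$-measurable vector $g^k(\bar W_t)+e_{t-1}^k$. Cauchy–Schwarz and (2) give, for $t\ge1$,

$$\mathbb E\big\|B_t^k-\nabla g^k(\bar W_t)^\top\nabla f^k\big(g^k(\bar W_t)+e_{t-1}^k\big)\big\|\le C\gamma.\tag{6}$$

This proves (4), whose case $t=0$ is immediate.

Now let $t\ge t_1$. Put $W^\circ=\bar W_{t-H}$, $J_k=\nabla g^k(W^\circ)$ and $w=\bar W_t-W^\circ$. Then

$$\|w\|\le\rho:=\ell H\le C\gamma\sqrt N=C\sqrt\alpha.$$

Define $e_k=\sum_{i<H}\alpha(1-\alpha)^i\nu^k(W^\circ;\xi^k_{t-1-i})$. Conditionally on $\mathcal F_{t-H-1}$, these vectors are independent and have the laws of $\hat e^k(W^\circ)$.

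The difference $e_{t-1}^k-e_k$ consists of $(1-\alpha)^He^k_{t-1-H}$ and a sum of martingale differences. As in (3),

$$\mathbb E\|e_{t-1}^k-e_k\|\le\frac{\sqrt{2\alpha}}{2N}+\sqrt\alpha(\rho+2\ell\tau)\le C\gamma.$$

Replacing $\hat e^k(\bar W_t)$ by $\hat e^k(W^\circ)$ in $P(\bar W_t)$ costs at most $\sqrt\alpha\rho\le C\gamma$. By (6), it remains to bound the client mean of

$$\nabla g^k(\bar W_t)^\top\big[\nabla f^k(g^k(\bar W_t)+e_k)-\mathbb E'\nabla f^k(g^k(\bar W_t)+e_k')\big],$$

where $\mathbb E'$ integrates a fresh conditional copy $e_k'$ of $e_k$.

Replacing $g^k(\bar W_t)$ by $g^k(W^\circ)+J_kw$ costs $C\rho^2$. The bracket has expected norm at most $2\sqrt\alpha$, so replacing the Jacobian by $J_k$ costs $2\rho\sqrt\alpha$. Both costs are at most $C\alpha\le C\gamma$. Lemma 2, applied conditionally, bounds what remains by $C\sqrt{\alpha/K}\le C\gamma$. ∎

**Lemma 4.** Let $\theta=\tau\lceil1/\epsilon\rceil$, $h=1-(1-\beta)^\theta$ and $t_2=t_1+\theta+\tau$. For $t\ge t_2$,

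$$M_t^k-(1-h)M_{t-\theta}^k=h\big(P(\bar W_t)+E_t^k\big),\qquad \mathbb E\|E_t^k\|\le C\gamma.$$

*Proof.* We have $1/\alpha\le\theta\le4/\alpha$, and hence $h\ge c\beta\theta\ge c/\sqrt n$.

Synchronization preserves the mean momentum, so

$$\bar M_t-(1-h)\bar M_{t-\theta}=\sum_{i<\theta}\beta(1-\beta)^i\bar Z_{t-i}.$$

After division by $h$, the weights sum to one and are at most $C/\theta$. The martingale part has expected norm at most $C/\sqrt{K\theta}\le C\gamma$. By (5), (2) and Lemma 1, the remaining part is within $C(\gamma+\ell\theta)\le C\gamma$ of $P(\bar W_t)$ in expectation.

Next let $j=t\bmod\tau$, which also equals $(t-\theta)\bmod\tau$. For $s\in\{t,t-\theta\}$,

$$M_s^k-\bar M_s=\sum_{i<j}\beta(1-\beta)^i(Z_{s-i}^k-\bar Z_{s-i}).$$

We compare both sums with the same matrix

$$A=\big(1-(1-\beta)^j\big)\big(\nabla F^k(\bar W_t)-\nabla F(\bar W_t)\big),\qquad \|A\|\le4\gamma.$$

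By orthogonality, (4) and (2), each expected distance from $A$ is at most

$$C\big(\beta\sqrt\tau+\beta\tau\sqrt\alpha+\beta\tau\ell\theta\big)\le C\gamma/\sqrt n\le Ch\gamma.$$

Finally, $A-(1-h)A=hA$ has norm at most $4h\gamma$. ∎

**Proof of Theorem 1.** Put $O_t^k=\operatorname{polar}(M_t^k)$. Its spectral norm is at most $1$, and $\langle M_t^k,O_t^k\rangle=\|M_t^k\|_*$. Lemma 4 gives

$$\langle P(\bar W_t),O_t^k\rangle\ge\frac{\|M_t^k\|_*-(1-h)\|M_{t-\theta}^k\|_*}{h}-\sqrt n\,\|E_t^k\|.$$

Sum over $t_2\le t<T$. Since $\mathbb E\|M_s^k\|_*\le\sqrt n$ for every $s$,

$$\sum_{t=t_2}^{T-1}\mathbb E\|M_t^k\|_*\le\sum_{t=t_2}^{T-1}\mathbb E\langle P(\bar W_t),O_t^k\rangle+\frac{\theta\sqrt n}{h}+C\epsilon T.\tag{7}$$

The boundary term is at most $Cn/\alpha\le C\epsilon^2T$.

We have $t_2\le C\alpha^{-1}\log(1/\gamma)$. Thus $t_2/T\le C\gamma$ and $\tilde F(\bar W_{t_2})-\inf\tilde F\le1+\alpha+\ell t_2\le C$.

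Apply Lemma 1 to $\bar W_{t+1}=\bar W_t-\eta\bar O_t$. The client mean of the first sum on the right of (7) is then at most

$$C/\eta+CT\sqrt n(\alpha+\ell)\le C\epsilon T.$$

Including the first $t_2$ steps, we obtain $T^{-1}\sum_{t<T}\mathbb E\|\bar M_t\|\le C\epsilon$.

It remains to compare momentum and gradient in the Frobenius norm. Use

$$\bar M_t=\sum_{i<t}\beta(1-\beta)^i\bar Z_{t-i}+(1-\beta)^t\bar Z_0.$$

Orthogonality, (4) and (2) yield

$$\frac1T\sum_{t<T}\mathbb E\|\bar M_t-\nabla F(\bar W_t)\|\le C\Big(\sqrt\beta+\sqrt\alpha+\frac\ell\beta+\frac1{\beta T}\Big)\le C\epsilon.$$

The triangle inequality completes the proof. ∎

## Appendix B. Proof of the Lower Bounds

In this appendix, $W_0=0$ and $\epsilon$ is below a small absolute constant. We redefine

$$r=\lfloor(n-2)/2\rfloor\ge n/5,\qquad \ell=\eta\sqrt r,\qquad \gamma=\epsilon/\sqrt r,$$

so that $\eta\epsilon=\ell\gamma$.

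For $(x_1,x_2,s,v)\in\mathbb R^3\times\mathbb R^D$, consider the block-diagonal matrix

$$\operatorname{diag}\big(x_1,\ x_2,\ sI_r/\sqrt r,\ (v\otimes I_r)/\sqrt r\big),$$

padded with zeros. This is an isometric embedding when $m\ge2+r+Dr$. Only Lemma 10 uses $v$, and elsewhere $D=0$.

All our functions depend on $W$ through its orthogonal projection onto this subspace, so the iterates stay in it. The polar factor acts on each block separately. Each $x_i$ moves by $\eta$, and each of $s$ and $v$ moves by $\ell$, opposite to its momentum. A block with zero momentum does not move.

We say that the method **stalls for $T$ steps** if there is an instance with these two properties:

- Assumptions 1–5 hold with absolute constants in place of $1$.
- With probability at least $1/2$, $\|\nabla F(\bar W_t)\|\ge\epsilon/2$ for all $t\le T$.

Unless specified otherwise, the clients are identical and noiseless, with $g=F$ and $f(y)=y$. Deterministic trajectories below are verified by induction on $t$.

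Fix a smooth function $\Psi\ge-2$ with $\Psi(z)=z$ for $z\ge-1$, with $0\le\Psi'\le1$, and with bounded $\Psi''$.

We identify $\mathbb C$ with $\mathbb R^2$. The moving average of $e^{i\omega t}$ with rate $a$, started from $1$, equals

$$\mathcal He^{i\omega t}+(1-a)^t(1-\mathcal H),\qquad \mathcal H=\frac{a}{1-(1-a)e^{-i\omega}}.\tag{8}$$

The denominator has squared modulus $a^2+4(1-a)\sin^2(\omega/2)$. For $0<\omega\le1$, its modulus is at least $\max\{a,\sin\omega\}$. Hence $|\mathcal H|\le2a/\omega$ and $|1-\mathcal H|\le\omega/a$.

**Lemma 5 (Step size).** The method stalls for $1/(\ell\gamma)$ steps. If $\ell\ge\gamma$, it stalls forever.

*Proof.* For the first claim take $F=\Psi(\epsilon x_1)$, and note that $|x_1|\le\eta t$ at time $t$.

For the second, take

$$F=\Psi\Big(\epsilon x_1+\gamma s-\frac{\gamma\ell}{\pi}\sin\frac{2\pi s}{\ell}\Big).$$

Its smoothness constant is bounded because $\gamma\le\ell$. At $(x_1,s)=(-\eta t,\ell t)$, the argument of $\Psi$ is zero and the gradient is $(\epsilon,-\gamma)$. The method follows these points forever. ∎

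**Lemma 6 (Tracker).** If $\alpha\ge\epsilon^2$ or $\ell\ge\alpha\gamma$, the method stalls forever.

*Proof.* **Case 1: $\alpha\ge\epsilon^2$ or $\ell\ge\alpha$.** Let $d_0=\lceil4/\epsilon^2\rceil$ and $\kappa=\alpha/\max\{\alpha,\ell\}$. Let $\xi$ be a uniformly random standard basis vector of $\mathbb R^{d_0}$ minus its mean. Choose a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$. Define

$$g(W;\xi)=(-\arctan s,\ x_1,\ e^{i\kappa s},\ \xi),$$

$$f(y)=y_0+\epsilon^2\sin(y_1/\epsilon)\,\chi\big(q(y)/\epsilon^2\big),\qquad q(y)=(|y_2|-1)^2+\|y_3\|^2.$$

Where $q\le\epsilon^2/4$, the gradient of $q$ has norm at most $\epsilon$ and its Hessian has bounded operator norm. Thus all problem constants are bounded. The true objective is $F=-\arctan s+\epsilon^2\sin(x_1/\epsilon)$.

As long as $q(u_t^k)\ge\epsilon^2/4$, the clients see only the first term of $F$. They then have $s=\ell t$ and $x_1=0$, where $\partial_{x_1}F=\epsilon$. We show that the inequality always holds.

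The last block of $u_t^k$ is a probability vector minus the uniform vector. The squared norm of that probability vector is at least the sum of the squared averaging weights. The block therefore has squared norm at least

$$\max\{\alpha/2,(1-\alpha)^{2t}\}-\epsilon^2/4.$$

This suffices if $\alpha\ge\epsilon^2$ or $(1-\alpha)^t\ge1/25$.

Otherwise $\alpha$ is small and $\kappa\ell=\alpha$. Formula (8) with $a=\omega=\alpha$ gives $|\mathcal H|\le0.8$. The complex block of the tracker then has modulus at most $0.9$, which also suffices.

**Case 2: $\alpha<\epsilon^2$ and $\alpha\gamma\le\ell<\alpha$.** Let $\lambda=12\alpha\gamma/\ell\le12$, and set

$$F=\Psi(\epsilon x_1+b(s)),\qquad b(0)=0,\qquad b'(s)=2\gamma-12\gamma e^{-\alpha\max\{s,0\}/\ell}.$$

The derivative $b'$ is $12$-Lipschitz. Choose a smooth $Q$ that equals $(z-1)/2$ for $z\le1$ and is constant for $z\ge2$. Put

$$g=(F,e^{is}),\qquad f(y)=y_0+\lambda Q(|y_1|^2).$$

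Then $f\circ g=F$.

Along $s=\ell t$, the estimate of $\partial_sF$ has error $\lambda\operatorname{Im}(e^{-i\ell t}u_{t,1})$, where $u_{t,1}$ is the complex block of the tracker. In (8) with $a=\alpha$ and $\omega=\ell$,

$$\operatorname{Im}\mathcal H\le-\frac{(1-\alpha)\sin\ell}{2\alpha}\le-\frac{\ell}{3\alpha}.$$

The error is therefore at most $-4\gamma+12\gamma e^{-\alpha t}$, and the estimated derivative is at most $-2\gamma$. Hence $s$ increases at every step.

Since $b(s)\ge2\gamma s-12\gamma$ for $s\ge0$, the argument of $\Psi$ stays above $-12\gamma\ge-1$. Thus $\partial_{x_1}F=\epsilon$ forever. ∎

**Lemma 7 (Momentum lag).** The method stalls for $\sqrt r/(20\beta\epsilon^2)$ steps.

*Proof.* By Lemma 5 we may assume $20\beta\epsilon<\ell<\gamma$. Put $a=5\beta\epsilon^2/\ell<\epsilon/4$ and $c_1(s)+ic_2(s)=e^{is/\epsilon}$. Define

$$F=\Psi\big(a(x_1+x_2)\big)-\arctan s+\sum_{j=1}^2\Big[\epsilon^2\sin\Big(\frac{x_j+s/\sqrt r}{\epsilon}\Big)c_j(s)-\gamma\int_0^sc_j\Big].$$

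Its gap, gradient and Hessian are bounded by absolute constants.

Consider the path $x_1=x_2=-\eta t$, $s=\ell t$. The sines in the sum vanish along it. While $2a\eta t\le1$,

$$\partial_{x_j}F=a+\epsilon c_j(s),\qquad \partial_sF=-1/(1+s^2).$$

Apply (8) with rate $\beta$ and frequency $\ell/\epsilon\le1$. Both $x$-momenta are at least $a-2\epsilon|\mathcal H|\ge a-4\beta\epsilon^2/\ell>0$.

The method therefore follows the path for $1/(2a\eta)=\sqrt r/(10\beta\epsilon^2)$ steps. Along it, $\|\nabla F\|\ge\epsilon-\sqrt2a\ge\epsilon/2$. ∎

**Lemma 8 (Heterogeneity).** If $K\ge3$, $\tau\ge10$ and $\beta\tau>300\gamma$, the method stalls forever.

*Proof.* Take $F^k=\Psi(\epsilon x_1+15\gamma s)+a_ks$. Set $a_k=-1$ for $K-\lfloor K/3\rfloor$ clients. Give the others the common value, at most $4$, that makes $\sum_ka_k=0$.

A client with $a_k=-1$ has $s$-momentum at most $15\gamma-1<0$ during the first round. At step $j$ of a later round, its $s$-momentum is at most $15\gamma-(1-(1-\beta)^j)$. This is negative for $j\ge\tau/10$, because then $1-(1-\beta)^j\ge\min\{\beta\tau/20,1/2\}$.

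At all these steps, $\bar s$ increases by at least $\ell/3$. At most $t/5$ of the first $t$ steps are of the other kind, and each decreases $\bar s$ by at most $\ell$. Hence $\bar s_t\ge\ell t/15$, and the argument of $\Psi$ at $\bar W_t$ is nonnegative. ∎

**Lemma 9 (Skewed noise).** There is an absolute $C_1$ such that the method stalls forever if $\beta\ge C_1K\gamma^2$.

*Proof.* Let $\zeta$ be Bernoulli with mean $\gamma^2$. Take

$$F=\Psi(\epsilon x_1+2\gamma s),\qquad g=(F,s),\qquad f(y;\zeta)=y_1+3\gamma(\zeta/\gamma^2-1)y_2.$$

The outer gradient has variance at most $9$. The $s$-component of $Z_t^k$ is at most $-\gamma+3\zeta_t^k/\gamma$. Hence the $s$-momentum is at most $-\gamma+S_t^k$, where $S_t^k\ge0$ is the contribution of the terms $3\zeta/\gamma$. The fraction of clients that fail to increase $s$ at time $t$ is at most $\min\{1,\bar S_t/\gamma\}$.

Call a draw $\zeta=1$ a spike, and put $B=3\beta/(K\gamma^2)$. A spike after time zero contributes $B(1-\beta)^j$ to $\bar S/\gamma$ at age $j$. By subadditivity, its total contribution to the failure fractions is at most

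$$\sum_{j\ge0}\min\{1,B(1-\beta)^j\}\le\sum_{j\ge0}\sqrt{B(1-\beta)^j}\le2\sqrt B/\beta.$$

For nonnegative i.i.d. variables, the supremum of the running means exceeds four times their expectation with probability at most $1/4$. This is Doob's inequality for reverse martingales. So with probability at least $3/4-K\gamma^2\ge1/2$, there is no spike at time zero and there are at most $4K\gamma^2t$ spikes up to every time $t$.

On this event, the first $t$ failure fractions sum to at most $24t/\sqrt B\le t/4$, provided $C_1$ is large. Thus $\bar s_t\ge\ell t/2$, and the argument of $\Psi$ at $\bar W_t$ is nonnegative. ∎

The last example handles small $\beta$. Each noise sample pushes a new coordinate up a hill, and the hill is shaped to absorb all of that coordinate's momentum. Old samples then do not slow the motion caused by new ones.

**Lemma 10 (Symmetric noise).** There is an absolute $c_2>0$ such that the method stalls for $1/(K\gamma^4)$ steps whenever

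$$K\gamma^3\le\ell<\gamma,\qquad \beta<C_1K\gamma^2,\qquad K^2\gamma^2\tau\le c_2,\qquad m\ge2+r+r\gamma^{-4}.$$

*Proof.* Put $T=\lfloor1/(K\gamma^4)\rfloor$ and $\theta=\lfloor c_0/(K\gamma^2)\rfloor$. We choose $c_0$ small and then $c_2$ much smaller. Thus $\theta\ge2$, $\beta\theta\le1$, and $K\tau/\theta$ is as small as needed. The constants $c,C$ below do not depend on these choices, while $C'$ may depend on $c_0$.

**Step 1: a prescribed run.** Let $\chi(z)=1$ for $z\le1$ and $\chi(z)=ze^{1-z}$ for $z\ge1$. This function is $C^1$, and $|\chi'|,|\chi''|\le\chi$ almost everywhere. Define

$$w_j=(1-\beta)^j\chi(j/\theta),\qquad p_j=\frac{(1-\beta)w_{j-1}-w_j}{K}.$$

Then $p_j=0$ for $j\le\theta$, and $p_j\to0$. Since $\beta\le1/\theta$,

$$0\le p_j\le\frac{C}{K\theta},\qquad |p_{j+1}-p_j|\le\frac{Cw_j}{K\theta^2}.\tag{9}$$

For $2\theta\le j\le3\theta$, we also have $w_j\ge c$ and $p_j\ge c/(K\theta)$.

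Consider coordinates $v_{k,i}$ for all $i\ge1$, and prescribe their gradients as follows.

- At time $i$, client $k$ receives $-1$ in coordinate $v_{k,i}$.
- If $i\ge\theta$, every client receives $p_j$ in that coordinate at time $i+j$, for each $j\ge1$.
- All other prescribed values are zero.

Until the first synchronization at or after time $i$, only client $k$ has momentum in $v_{k,i}$. That momentum is $-\beta(1-\beta)^j$ at age $j$. Afterwards every client has momentum $-\beta w_j/K$, with $(1-\beta)^j$ in place of $w_j$ if $i<\theta$.

The norm $\mu_t$ of the $v$-momentum is therefore the same for all clients. For $t\ge\theta$,

$$\frac{c\theta}{K}\le\frac1K\sum_{j<\theta}w_j^2\le\frac{\mu_t^2}{\beta^2}\le\tau+\frac{\theta+\sum_jw_j^2}{K}\le\frac{C\theta}{K}.\tag{10}$$

**Step 2: the hills.** Fix $i\ge\theta$, and put $\rho=\ell/\sqrt{K\theta}$. By (10), before its first averaging the coordinate $v_{k,i}$ stays in $[0,CK\tau\rho]$ on every client. Afterwards it has a common value $z_j$ at age $j$, which does not depend on $k$ and satisfies

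$$c\rho w_j\le z_{j+1}-z_j\le C\rho w_j.$$

In particular, $z_\theta\ge c(\theta-\tau)\rho$. Since $K\tau/\theta$ is small, all values queried up to age $\theta$ lie in $[0,z_\theta]$.

Define an even function $\phi_i$ that vanishes on $[0,z_\theta]$. Let its derivative interpolate the points $(z_j,p_j)$ linearly for $j\ge\theta$, and vanish beyond $\lim_jz_j$. By (9), the Lipschitz constant of $\phi_i'$ is at most

$$\frac{C}{K\theta^2\rho}\le\frac{C'K\gamma^3}{\ell}\le C'.$$

The function $\phi_i$ is nonnegative. Integrating its derivative over ages $2\theta$ to $3\theta$ gives, for $j\ge3\theta$,

$$K\phi_i(z_j)\ge c\rho\ge c\,\ell\gamma/\sqrt{c_0}\ge\ell\gamma.\tag{11}$$

**Step 3: the instance.** Keep the $D=KT\le\gamma^{-4}$ coordinates with $i\le T$. Set

$$F=\Psi(Y),\qquad Y=\epsilon x_1+\sum_{k=1}^K\sum_{i=\theta}^T\phi_i(v_{k,i}).$$

The function $Y$ is separable, so its gradient is $C'$-Lipschitz. Also $\|\nabla Y\|^2\le\epsilon^2+CT/(K\theta^2)\le C'$ everywhere.

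Choose a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. For a uniform sign $\xi$, put $f^k(y)=y$ and

$$g^k(W;\xi)=F(W)+\xi\sum_{i=1}^T\psi(x_1/\eta+i)\,\eta\sin(v_{k,i}/\eta).$$

The summands have disjoint supports, and $\eta\le1$. Hence the noise and its gradient are bounded, and all problem constants are absolute.

At $x_1=-\eta t$ and $v_{k,t}=0$, the noise gradient is $\xi$ times the unit vector of $v_{k,t}$. Because the $\phi_i$ are even, the actual run agrees with the prescribed run up to coordinate signs for as long as $Y\ge-1$.

By (11), at time $t\le T$, every query point and the mean model satisfy

$$Y\ge-\ell\gamma t+\ell\gamma\max\{t-4\theta,0\}\ge-4\theta\gamma^2\ge-4c_0\ge-1.$$

By induction, the runs agree and $\partial_{x_1}F(\bar W_t)=\epsilon$ for all $t\le T$. ∎

**Proof of Theorem 2.** It suffices to prove stalling for the stated numbers of steps. Running the constructions with a large constant multiple of $\epsilon$, and rescaling as in Section 3, then gives (1).

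We may assume that the method does not stall forever. Lemmas 5, 6, 8 and 9 then give

$$\ell<\gamma,\qquad \ell<\alpha\gamma<\epsilon^2\gamma,\qquad \beta<C_1K\gamma^2,$$

and either $\tau<10$ or $\beta\tau\le300\gamma$.

*Part 1.* Lemma 5 gives $1/(\ell\gamma)>r\epsilon^{-4}$ steps. Lemma 7 gives at least $cr^{3/2}/(K\epsilon^4)$ steps. Choose the instance with the larger bound.

*Part 2.* If $\tau<10$, use Part 1. Otherwise Lemma 7 gives at least $c\tau\sqrt r/(\gamma\epsilon^2)=c\tau r\epsilon^{-3}$ steps.

*Part 3.* By Part 1, it suffices to consider $K\le n$ and obtain $c/(K\gamma^4)=cr^2/(K\epsilon^4)$ steps. Lemma 5 gives this if $\ell<K\gamma^3$, and Lemma 7 gives it if $\beta\le K\gamma^2/\sqrt r$.

In the remaining case, $\tau\le10+300\sqrt r/(K\gamma)$. Since $K\epsilon\le n\epsilon$ is small,

$$K^2\gamma^2\tau\le10K^2\gamma^2+300K\epsilon\le c_2.$$

Lemma 10 now applies. ∎

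**Proof of Theorem 3.** With one client, averaging has no effect, so we may take $\tau=1$. If $\ell\ge\gamma$ or $\ell<\gamma^3$, use Lemma 5. If $\beta\ge C_1\gamma^2$, use Lemma 9. Otherwise use Lemma 10, whose condition $\gamma^2\le c_2$ holds for small $\epsilon$.

All these instances have linear sampled outer functions, and each stalls for at least $\gamma^{-4}=r^2\epsilon^{-4}$ steps. The same rescaling completes the proof. ∎
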